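# On the Mesh Dependence of Schubert's Quasi-Newton Method for Periodic Boundary Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that Schubert's sparse method with unit steps, applied to the $n$-point discretization of a fixed linear periodic boundary value problem, can increase the error geometrically for $cn^2$ steps. This happens on an open set of problems on which Broyden's method converges at a rate independent of $n$. For stable discretizations, if the initial matrix has the correct leading coefficient, at most $O(n^2)$ steps fail to halve the error. An example whose right-hand side depends on $n$ attains this order.

## 1. Introduction.

Let $F(x)=0$ be a system of $n$ equations in $n$ unknowns, to be solved by the iteration

$$x_{k+1}=x_k+p_k,\qquad B_kp_k=-F(x_k). \tag{1.1}$$

Broyden [1] adds a matrix of rank one to $B_k$ in order to satisfy the secant equation. Schubert [12] makes the correction row by row, so that the zeros of the Jacobian are kept. Schubert's method was shown to converge locally by Broyden [3], and superlinearly by Lam [9] and Marwil [11]. For a linear system with matrix $A$, Lam obtains the error bound $(K/k^{1/2})^k$, known for Broyden's method [2], provided that $\|A^{-1}\|_F\|B_0-A\|_F<1$.

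For Broyden's method this product may be replaced by $\|A^{-1}(B_0-A)\|_F$. The distinction matters for differential equations, where the second quantity can stay bounded under mesh refinement while the first grows. Broyden's method accordingly has a theory that does not depend on the dimension; see Griewank [5], Kelley and Sachs [8], and Lin, Ye and Zhang [10]. For boundary value problems, Hart and Soul [6] and Kelley and Sachs [7] update the coefficients of the differential operator instead of the entries of its matrix. We owe to that line of work the idea that, on a fine mesh, Schubert's correction goes almost wholly into the coefficient of order zero. We know of no earlier lower bound for the number of iterations that this can cost.

Here we prove such bounds for second order linear equations with periodic boundary conditions, discretized at $n$ points.

- If the discretization is stable and $B_0$ has the correct leading coefficient, at most $O(n^2)$ steps of Schubert's method fail to halve the error (Theorem 2.2).
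- This order is attained for a fixed pair of operators with constant coefficients and $\|A^{-1}(B_0-A)\|_F<0.99$, one amplitude in the right-hand side being chosen for each $n$. The error nearly doubles at each of $cn^2$ steps, whereas Broyden's method finds the solution within six steps (Theorem 2.6). Thus Lam's theorem does not admit the improvement that holds for Broyden's method.
- If a small error in the leading coefficient is allowed, geometric growth for $cn^2$ steps occurs on an open set of problems independent of $n$. There are also open sets with $\|A^{-1}(B_0-A)\|_2$ arbitrarily small on which, for $cn^2$ steps, Schubert's method is slower than not updating at all (Theorem 2.7).

On these open sets, every sparse secant update whose correction is at most $\Gamma$ times the least possible one behaves in the same way for $cn/\Gamma$ steps. All results concern unit steps and periodic boundary conditions. When the leading coefficient is wrong our upper bound is $O(n^4)$, and we do not know the exact order in that case.

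## 2. Main Results.

Let $h=2\pi/n$. We regard vectors as periodic functions on the grid $s=jh$, multiply them pointwise, and write

$$\langle u\rangle=\frac1n\sum_j u_j,\qquad \|u\|=\langle u^2\rangle^{1/2},\qquad \|u\|_\infty=\max_j|u_j|.$$

The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Put

$$(Du)_j=\frac{u_{j+1}-u_{j-1}}{2h},\qquad(\Delta u)_j=\frac{u_{j+1}-2u_j+u_{j-1}}{h^2}.$$

An operator $-au''+bu'+cu$ with continuous periodic coefficients is discretized as $-a\Delta+bD+cI$. Let $A$ and $B_0$ be the discretizations of two such operators $L$ and $\tilde L$, with $A$ nonsingular. Let $F(x)=Ax-f$, $E_k=B_k-A$ and $e_k=x_k-A^{-1}f$. By (1.1),

$$Ae_{k+1}=-E_kp_k. \tag{2.1}$$

The iteration stops if $e_k=0$.

The *chord method* keeps $B_k=B_0$. Broyden's method gives $E_{k+1}=E_k(I-p_kp_k^T/p_k^Tp_k)$. Let $S_j$ be the projection onto the coordinates $j-1,j,j+1$ (mod $n$). Schubert's method subtracts

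$$\frac{(E_kp_k)_j}{p_k^TS_jp_k}\,p_k^TS_j \tag{2.2}$$

from the $j$th row of $E_k$, and leaves the row unchanged if $S_jp_k=0$. Among the periodic tridiagonal corrections that give $E_{k+1}p_k=0$, this one has the least Frobenius norm.

By a *$\Gamma$-update* we mean any rule that makes such a correction with Frobenius norm at most $\Gamma$ times the least. We call it *continuous* if $B_{k+1}$ depends continuously on the preceding matrices, steps and function values, as long as no component of a step vanishes.

For comparison we need the following form of Broyden's estimate [2].

**THEOREM 2.1.** *If $\mu=\|A^{-1}E_0\|_2<1$ and $A^{-1}E_0=K_1+K_2$, then Broyden's method is well defined and*

$$\|e_k\|\le\left(\frac{k^{-1/2}\|K_1\|_F+\|K_2\|_2}{1-\mu}\right)^k\|e_0\|.$$

*Proof.* We have $E_k=E_0Q_k$, where $Q_k$ is a product of orthogonal projections. Hence $B_k$ is nonsingular and $\|p_k\|\le\|e_k\|/(1-\mu)$. Put $\theta_k=\|K_1Q_kp_k\|/\|p_k\|$. Then

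$$\|e_{k+1}\|\le(\theta_k+\|K_2\|_2)\|p_k\|,\qquad \theta_k^2=\|K_1Q_k\|_F^2-\|K_1Q_{k+1}\|_F^2.$$

Thus $\theta_0+\dots+\theta_{k-1}\le k^{1/2}\|K_1\|_F$, and the inequality of the arithmetic and geometric means gives the result. ∎

Lam's computation of the decrease of $\|E_k\|_F$ gives an upper bound for Schubert's method.

**THEOREM 2.2.** *Suppose that $\|u\|_\infty\le C_A\|Au\|$ for all $u$, with $C_A$ independent of $n$, and that $\tilde L-L$ has order $\ell\in\{0,1,2\}$. For as long as Schubert's method is defined, the number of steps with $\|e_{k+1}\|_\infty>\frac12\|e_k\|_\infty$ is $O(n^{2\ell})$, uniformly in $f$ and $x_0$.*

*Proof.* At such a step, $\|p_k\|_\infty\le3\|e_{k+1}\|_\infty\le3C_A\|E_kp_k\|$ by (2.1). Each row undergoes an orthogonal projection, so

$$\|E_k\|_F^2-\|E_{k+1}\|_F^2=\sum_{S_jp_k\ne0}\frac{(E_kp_k)_j^2}{p_k^TS_jp_k}\ge\frac{n\|E_kp_k\|^2}{3\|p_k\|_\infty^2}\ge\frac n{27C_A^2}.$$

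No step increases $\|E_k\|_F$, and $\|E_0\|_F^2=O(n^{2\ell+1})$. ∎

For the lower bounds we take $x_0=0$ and

$$\begin{aligned}Lu&=-u''+vu'+\omega\epsilon^2u,\\ \tilde Lu&=Lu-\delta u''+\beta u'+\gamma\omega\epsilon^2u,\\ f&=\omega\epsilon^2+\epsilon\xi\cos s.\end{aligned} \tag{2.3}$$

Here $v,\beta,\gamma,\delta,\xi$ are real constants, $\omega=\pm1$, and $\epsilon>0$ is small but independent of $n$. Each step will be nearly a constant plus a small wave, and the update will shift the wave along the interval while leaving $\beta$ and $\delta$ almost uncorrected.

We first study the map that governs the wave. Put

$$g=\delta+i\beta,\qquad\rho=\frac g{1+iv+g}.$$

For $X=(U,\chi)\in\mathbb R\times\mathbb C$, define $\Phi(X)=(U',\chi')$ by

$$\zeta=\rho\,(1+(m-1)\chi),\qquad m=U\operatorname{Re}\big(\bar g(\zeta-1)\big),\qquad U'=|\zeta|^2U,\qquad\chi'=\frac{1-1/\zeta}m. \tag{2.4}$$

The first two equations determine $m$ and $\zeta$ if $d=1-U\operatorname{Re}(\bar g\rho\chi)$ is nonzero. We call $X$ *regular* if $d$, $U$, $\zeta$, $m$ and $m-1$ are all nonzero. Near such a point $\Phi$ is a smooth function of $X$ and $\delta$.

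**LEMMA 2.3.** *Suppose that (2.4) holds with $(U',\chi')=(U,\chi)$, $m\ne0,1$ and $\zeta=e^{i\alpha}$, $0<\alpha<\pi$. Put $q=m/(m-1)$ and $\kappa=\delta U/m$. If $\kappa q\ne1$, then $X$ is regular, and the eigenvalues of $\Phi'(X)$ are the zeros of*

$$z\big[(z+1)^2-(q+1)^2z\big]-\kappa(qz-1)(z^2-1). \tag{2.5}$$

*Proof.* The equations give $q\zeta/\rho=q+1-\bar\zeta$. Put $\sigma=1-\cos\alpha$, and define the real number $\eta$ by $U\bar g(\zeta-1)=m(1+i\eta)$. Since

$$\bar g(\zeta-1)=(\beta\sin\alpha-\delta\sigma)+i(\beta\sigma+\delta\sin\alpha)$$

and $\sigma^2+\sin^2\alpha=2\sigma$, we have $\eta\sin\alpha=\sigma(1+2\kappa)$. For real $z_1,z_2$ and $H=z_1-z_2\zeta$ it follows that

$$\begin{gathered}|H|^2=(z_1-z_2)^2+2\sigma z_1z_2,\qquad \operatorname{Re}\big((1-\bar\zeta)H\big)=\sigma(z_1+z_2),\\ \operatorname{Re}\big((1+i\eta)H\big)=z_1-z_2+2\sigma(1+\kappa)z_2.\end{gathered} \tag{2.6}$$

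Taking $z_1=q+1$ and $z_2=1$, we find

$$d=1-\operatorname{Re}\frac{q(1+i\eta)}{q+1-\bar\zeta}=\frac{2\sigma(1-\kappa q)}{|q+1-\zeta|^2}\ne0.$$

Write the variations of $U,\chi,m,\zeta$ as $Uu$, $\chi T$, $m\nu$, $(\zeta-1)Y$. Differentiating (2.4) gives

$$\begin{aligned}T&=(q+1-\bar\zeta)Y-q\nu,&u&=\nu-\operatorname{Re}\big((1+i\eta)Y\big),\\ T'&=\bar\zeta Y-\nu,&u'&=u+2\operatorname{Re}\big((1-\bar\zeta)Y\big).\end{aligned}$$

As $d\ne0$, we may use $(Y,\nu)$ as coordinates in place of $(T,u)$. Let $z$ be real, and take $z_1=(q+1)z$, $z_2=z+1$. Then $zT-T'=\bar HY-(qz-1)\nu$. The real linear map $(Y,\nu)\mapsto(zT-T',zu-u')$ therefore has determinant

$$(z-1)|H|^2-(qz-1)\operatorname{Re}\Big(\big[(z-1)(1+i\eta)+2(1-\bar\zeta)\big]H\Big).$$

By (2.6), this equals $2\sigma\,[\,zz_2^2-z_1^2-\kappa(qz-1)(z^2-1)\,]$, which is $2\sigma$ times (2.5). ∎

We now choose the constants. Given $q$ and $\zeta_*=e^{i\alpha}$, $0<\alpha<\pi$, we determine $\beta$ and $v$ from

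$$\frac{i\beta}{1+i(v+\beta)}=\frac{q\zeta_*}{q+1-\bar\zeta_*}, \tag{2.7}$$

and put

$$m_*=\frac q{q-1},\qquad\Lambda=1+\frac{2(1-\cos\alpha)}q,\qquad\gamma=\frac{1-m_*}\Lambda,$$

$$X_*=(U_*,\chi_*)=\left(\frac{m_*}{\beta\sin\alpha},\ \frac{1-\bar\zeta_*}{m_*}\right),\qquad\omega=\operatorname{sign}U_*.$$

Three choices will be used. The first two are:

| Example | $\cos\alpha$ | $q$ | $\beta$ | $v$ | $\Lambda$ | $\gamma$ | $U_*$ |
|---|---|---|---|---|---|---|---|
| I | $-1/2$ | $2$ | $1/\sqrt3$ | $-\sqrt3/2$ | $5/2$ | $-2/5$ | $4$ |
| II | $3/5$ | $-22/15$ | $11/10$ | $-11/10$ | $5/11$ | $33/37$ | $25/37$ |

In Example III we fix $\alpha<2\pi/3$ sufficiently close to $2\pi/3$, and take $q=2\cos\alpha-1-\sec\alpha$. Then $q+1-\bar\zeta_*=i\zeta_*\tan\alpha$, so $\beta=-q\cot\alpha$ and $v=-\beta$. As $\alpha\uparrow2\pi/3$ we have $q\downarrow0$, $q/\beta\to\sqrt3$, $m_*\sim-q$ and $\gamma\sim q/3$. In this example $\omega=-1$.

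All three examples satisfy $\gamma\ne0,-1$ and

$$\beta\,(|q+1|+1)<2|q|. \tag{2.8}$$

The first step of the iteration will lead close to the point

$$X^\circ(\xi)=\left(\frac{\omega(1+\gamma)^2\xi^2}{2|1+iv+g|^2},\ -\frac1\gamma\right).$$

Let $\xi_*>0$ be the value for which its first coordinate equals $U_*/|\Lambda\rho|^2$ when $\delta=0$. Then $\xi_*^2=338/27$ in Example I and $\xi_*^2=74/49$ in Example II.

**LEMMA 2.4.** *Let $\delta=0$. In each example $X_*$ and $X^\circ(\xi_*)$ are regular, and $\Phi$ maps both to $X_*$.*

*Proof.* By (2.7), the equations (2.4) hold at $X_*$ with $\zeta=\zeta_*$ and $m=m_*$. Regularity follows from Lemma 2.3.

At $X^\circ(\xi_*)$ take $\zeta=\Lambda\rho$ and $m=m_*+\gamma$. The first equation of (2.4) is then the definition of $\gamma$. From (2.7) and $\bar\zeta_*^2=2\bar\zeta_*\cos\alpha-1$,

$$1-\frac1{\Lambda\rho}=\Big(1-\frac1{q\Lambda}\Big)(1-\bar\zeta_*)=(m_*+\gamma)\chi_*.$$

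The imaginary part of this identity, multiplied by $\beta U_*$, is the second equation of (2.4). The last two equations then give $X_*$.

Finally, $d=1+m/(\Lambda\gamma)=1-q+1/\Lambda$. The pair $(m,d)$ is $(8/5,-3/5)$ in Example I and $(55/37,14/3)$ in Example II. In Example III, $m\sim-2q/3$ and $d\to1$. Hence the point is regular. ∎

To relate $\Phi$ to the iteration, write

$$p_{k-1}=\langle p_{k-1}\rangle(1+\epsilon\psi_k),\qquad e_k=\langle e_k\rangle(1+\epsilon w_k),\qquad\psi_0=0.$$

Let $\sqrt2\operatorname{Re}(\Psi_ke^{is})$ and $\sqrt2\operatorname{Re}(W_ke^{is})$ be the first harmonics of $\psi_k$ and $w_k$. For $k\ge1$ put

$$X_k=\left(\omega|\Psi_k|^2,\ -\frac{(1-\rho)W_k}{\rho\Psi_k}\right).$$

We call a problem *admissible* if $f$ and the coefficients of $L$ and $\tilde L$ differ from those in (2.3) by at most $\epsilon^3$ in the $C^2$ norm. From now on, the constants in $O(\cdot)$ depend only on the example. In particular, they do not depend on $n,k,\epsilon,\delta,\xi$ or $\Gamma$.

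**LEMMA 2.5.** *For each example there are $r_0,c,\epsilon_0>0$ with the following property. Let $|\delta|\le r_0$, $|\xi-\xi_*|\le r_0$ and $h\le\epsilon\le\epsilon_0$, and let the problem be admissible. Put*

$$N=cn^2\ \text{ for Schubert's update},\qquad N=c\epsilon n/\Gamma\ \text{ for a $\Gamma$-update}. \tag{2.9}$$

*Then $A$ and $B_0$ are nonsingular, $X_1=X^\circ(\xi)+O(\epsilon)$, and $\|e_1\|/\|e_0\|=|\gamma/(1+\gamma)|+O(\epsilon)$. If $1\le k\le N$ and $|X_j-X_*|\le r_0$ for $2\le j\le k$, then $B_k$ is nonsingular, $X_{k+1}$ is defined, and*

$$X_{k+1}=\Phi(X_k)+O(\epsilon),\qquad\frac{\|e_{k+1}\|}{\|e_k\|}=\left|\frac m{m-1}\right|+O(\epsilon), \tag{2.10}$$

*where $m$ is given by (2.4) at $X_k$. The same ratios hold in the maximum norm.*

*Proof.* For $0<|l|\le n/2$, the operator $-\Delta$ multiplies $e^{ils}$ by $4h^{-2}\sin^2(lh/2)\ge4l^2/\pi^2$. The operator $D$ multiplies it by $it_l$ times the same number, where

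$$t_l=\tfrac h2\cot\tfrac{lh}2,\qquad|t_l|\le1/|l|.$$

Let $V$ be the space of grid functions of mean zero, with the norm $\|u\|_V=\|\Delta u\|$. By the Cauchy–Schwarz inequality, $\|u\|_\infty+\|Du\|_\infty=O(\|u\|_V)$ on $V$. Put

$$\hat A=-\Delta+vD,\qquad G=-\delta\Delta+\beta D,\qquad R=(\hat A+G)^{-1}\hat A\quad\text{on }V.$$

The operator $R$ is uniformly bounded, since it multiplies $e^{ils}$ by $1-\rho_l$, where

$$\rho_l=\frac{\delta+i\beta t_l}{1+\delta+i(v+\beta)t_l}.$$

Let $M=I+h^2\Delta/3$, the mean over three neighbouring points. The $j$th rows of $\Delta$, $D$ and $M$ are orthogonal, with squared lengths $6/h^4$, $1/(2h^2)$ and $1/3$. Hence $E_k=-a_k\Delta+b_kD+c_kM$ for unique grid functions $a_k,b_k,c_k$.

Let $Z_k$ be the part of $(\psi_k,w_k)$ in the harmonics $|l|\ge2$. Along with the lemma we prove by induction, for $k\le N$, that

$$\|a_k-\delta\|_\infty+\|b_k-\beta\|\le\epsilon^2,\qquad\|Z_k\|_*\le\epsilon^{1/2}. \tag{2.11}$$

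Here $\|\cdot\|_*$ is a norm, chosen below, that is equivalent to the norm of $V\times V$ uniformly in $n$. Under these hypotheses $\psi=\psi_k$ and $w=w_k$ are bounded in $V$.

*One step.* Define

$$J(P,u)=P+\epsilon u\quad\text{on }\mathbb R\times V,\qquad\Pi y=\big(\omega\epsilon^{-2}\langle y\rangle,\ \epsilon^{-1}\hat A^{-1}(y-\langle y\rangle)\big).$$

The norm of $\Pi y$ in $\mathbb R\times V$ is $O(\epsilon^{-2}\|y\|)$, and $\Pi AJ=I+O(\epsilon)$. Thus $A$ is nonsingular, and $e_0=-A^{-1}f$ gives

$$\langle e_0\rangle=-1+O(\epsilon),\qquad w_0=\xi\hat A^{-1}\cos s+O(\epsilon).$$

Also $a_0-\delta$ and $b_0-\beta$ are $O(\epsilon^3)$. Hence (2.11) holds for $k=0$.

Put $\gamma_0=\gamma$, and $\gamma_k=0$ for $k\ge1$. In the norm $\|\cdot\|$,

$$E_k(1+\epsilon\psi)=\gamma_k\omega\epsilon^2+O(\epsilon^3);$$

for $k\ge1$ the left side vanishes by the secant equation. With (2.11) this gives $c_k(1+\epsilon M\psi)=-\epsilon G\psi+O(\epsilon^2)$, and so $c_k=-\epsilon G\psi+O(\epsilon^2)$.

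Let $(P,u)$ have norm at most one, and put $y=u-P\psi$. Since $\|\cdot\|_\infty\le n^{1/2}\|\cdot\|$, we have $\|My-y\|_\infty=O(h^{3/2})$. Therefore

$$E_kJ(P,u)=PE_k(1+\epsilon\psi)+\epsilon E_ky=\epsilon Gy+\epsilon^2(\gamma_k\omega P-y\,G\psi)+O(\epsilon^3). \tag{2.12}$$

It follows that $\Pi B_kJ$ differs by $O(\epsilon)$ from the operator

$$(P,u)\mapsto\big((1+\gamma_k)P-\omega\langle y\,G\psi\rangle,\ u+\hat A^{-1}Gy\big).$$

This operator takes the value $(f_0,f_1)$ exactly when

$$y=R(f_1-P\psi),\qquad d_1P=f_0+\omega\langle G\psi\cdot Rf_1\rangle,$$

where $d_1=1+\gamma_k+\omega\langle G\psi\cdot R\psi\rangle$.

Put $d_2=1+\omega\langle G\psi\cdot Rw\rangle$ and $\tau=d_1/d_2$. We check below that $d_1$, $d_2$ and $1-\tau$ are bounded away from zero. Granting this, $\Pi B_kJ$ has a uniformly bounded inverse. Solving (1.1) with $(f_0,f_1)=-\langle e_k\rangle(1,w)$ and using $e_{k+1}=e_k+p_k$, we obtain, with errors $O(\epsilon)$,

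$$\begin{gathered}\frac{\langle p_k\rangle}{\langle e_k\rangle}=-\frac1\tau,\qquad\frac{\langle e_{k+1}\rangle}{\langle e_k\rangle}=1-\frac1\tau,\\ \psi_{k+1}=\psi+R(\tau w-\psi),\qquad w_{k+1}=\frac{(R-I)(\tau w-\psi)}{1-\tau}.\end{gathered} \tag{2.13}$$

*The first harmonic.* On $e^{is}$ the operators $G$ and $R$ act as $g$ and $1-\rho$, up to $O(h^2)$. For $k=0$ we have $d_1=\tau=1+\gamma$ and $d_2=1$, and (2.13) gives the assertions about $X_1$ and $e_1$.

For $k\ge1$, different harmonics are orthogonal, so $Z_k$ contributes only $O(\|Z_k\|_*^2)=O(\epsilon)$ to $d_1$ and $d_2$. With $X_k=(U,\chi)$ and the notation of (2.4), we therefore have

$$d_1=1+U\operatorname{Re}\big(\bar g(1-\rho)\big)+O(\epsilon)=(1-m)d+O(\epsilon),\qquad d_2=d+O(\epsilon).$$

For small $r_0$ and $\epsilon_0$, the point $X_k$ is near one of the regular points of Lemma 2.4. Hence $d_1$, $d_2$ and $1-\tau$ are bounded away from zero, and $\tau=1-m+O(\epsilon)$. The first harmonics of (2.13) are

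$$\Psi_{k+1}=\zeta\Psi_k+O(\epsilon),\qquad W_{k+1}=-\frac{\rho(\zeta-1)\Psi_k}{(1-\rho)m}+O(\epsilon).$$

This proves (2.10), since both norms of $e_k$ equal $|\langle e_k\rangle|(1+O(\epsilon))$, and likewise for $e_{k+1}$.

*The higher harmonics.* By (2.13), $Z_{k+1}=\mathcal L_kZ_k+O(\epsilon)$, where $\mathcal L_k$ acts on the $l$th harmonic by the matrix

$$\begin{pmatrix}\rho_l&\tau(1-\rho_l)\\ \rho_l/(1-\tau)&-\tau\rho_l/(1-\tau)\end{pmatrix}.$$

In particular $Z_1$ and $Z_2$, like $Z_0$, are $O(\epsilon)$.

Let $\mathcal L$ be this operator for $\delta=0$ and $\tau=1-m_*$. Its matrices have the characteristic equations $qz^2-\rho_l(q+1)z+\rho_l=0$. For $|t_l|\le\frac12$ we have $|\rho_l|\le\beta/2$, so (2.8) excludes roots with $|z|\ge1$. The matrices obtained as $t_l$ ranges over $[-\frac12,\frac12]$ form a compact set. Hence $\|\mathcal L^j\|=O(\vartheta^j)$ for some $\vartheta<1$ independent of $n$.

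Define $\|Z\|_*=\sup_{j\ge0}\vartheta^{-j}\|\mathcal L^jZ\|_{V\times V}$. For $k\ge2$ we then have $\|\mathcal L_k\|_*\le\vartheta+O(r_0+\epsilon)$. The second inequality of (2.11) therefore persists if $r_0$ and $\epsilon_0$ are small.

*The coefficients.* Put $P=\langle p_k\rangle$ and $\nu_j=p_k^TS_jp_k$. We have $\nu_j\ge P^2$. By (2.12) and (2.13), the quantities $\|E_kp_k\|$, $\|Dp_k\|_\infty$ and $\|\Delta p_k\|$ are $O(\epsilon|P|)$. Expanding (2.2) in the rows of $\Delta$, $D$ and $M$ gives, for Schubert's update,

$$b_{k+1}-b_k=-2h^2\,\frac{(E_kp_k)(Dp_k)}\nu,\qquad a_{k+1}-a_k=\frac{h^4}6\,\frac{(E_kp_k)(\Delta p_k)}\nu.$$

Thus $\|b_{k+1}-b_k\|=O(\epsilon^2h^2)$ and $\|a_{k+1}-a_k\|_\infty=O(\epsilon^2h^3)$.

The least correction has Frobenius norm $O(\epsilon n^{1/2})$. For a $\Gamma$-update, orthogonality of the rows therefore gives $\|b_{k+1}-b_k\|=O(\Gamma\epsilon h)$ and $\|a_{k+1}-a_k\|_\infty=O(\Gamma\epsilon h^{3/2})$. In either case the changes in the first $N$ steps add up to at most $\epsilon^2/2$ if $c$ is small. This completes the induction. ∎

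We also need to know $A^{-1}E_0$. Let $K_1$ be the circulant matrix with eigenvalue $\gamma$ on the constants and $i\beta t_l/(1+ivt_l)$ on $e^{ils}$. Then

$$\|K_1\|_2\le\max\Big\{|\gamma|,\ \frac\beta{(1+v^2)^{1/2}}\Big\},\qquad\|K_1\|_F^2\le\gamma^2+\sum_{l\ge1}\frac{2\beta^2}{l^2+v^2}. \tag{2.14}$$

For the problem (2.3) itself, $K_2=A^{-1}E_0-K_1$ is circulant, with eigenvalue $0$ on the constants and $O(|\delta|+\epsilon^2/l^2)$ on $e^{ils}$. The iteration matrix $B_0^{-1}E_0$ of the chord method has eigenvalues $\gamma/(1+\gamma)$ and $\rho_l+O(\epsilon^2)$.

The next result shows that Theorem 2.2 is sharp for $\ell=1$.

**THEOREM 2.6.** *Fix a sufficiently small $\epsilon>0$, let $n\ge2\pi/\epsilon$ and $x_0=0$, and let*

$$Lu=-u''-\tfrac{\sqrt3}2u'+\epsilon^2u,\qquad\tilde Lu=-u''-\tfrac{\sqrt3}6u'+\tfrac35\epsilon^2u,\qquad f=\epsilon^2+\epsilon\xi\cos s.$$

(a) *The hypotheses of Theorem 2.2 hold with $\ell=1$, and $\|A^{-1}E_0\|_F<0.99$. For every $\xi$, the chord method satisfies $\|e_k\|\le(2/3)^k\|e_0\|$. Broyden's method satisfies $\|e_k\|\le(2/k^{1/2})^k\|e_0\|$ and terminates within six steps.*

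(b) *There is a $\xi\in[3,4]$, depending on $n$, for which Schubert's method is defined for $k\le cn^2$ and satisfies, in both $\|\cdot\|$ and $\|\cdot\|_\infty$,*

$$\|e_1\|\ge0.6\,\|e_0\|,\qquad\|e_{k+1}\|\ge1.9\,\|e_k\|\quad(1\le k\le cn^2).$$

*For each continuous $\Gamma$-update there is such a $\xi$, with $c\epsilon n/\Gamma$ in place of $cn^2$.*

*Proof.* This is Example I with $\delta=0$.

(a) The relation $\Pi AJ=I+O(\epsilon)$ gives $C_A=O(\epsilon^{-2})$. By (2.14), $\|K_1\|_2\le(4/21)^{1/2}<\frac12$ and

$$\|K_1\|_F^2\le\tfrac4{25}+\tfrac23\big(\tfrac47+\tfrac{\pi^2}6-1\big)<0.972.$$

Since $\|K_2\|_F=O(\epsilon^2)$, we get $\|A^{-1}E_0\|_2<\frac12$ and $\|A^{-1}E_0\|_F<0.99$. Theorem 2.1, with the whole of $A^{-1}E_0$ as the first summand, gives the bound for Broyden's method. The bound for the chord method follows from $|\gamma/(1+\gamma)|=\frac23$ and $|\rho_l|\le\beta<\frac23$.

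The span of $1,\cos s,\sin s$ contains $f$ and is invariant under $A$ and all of Broyden's matrices. Gay [4] proved that, if its matrices are nonsingular, Broyden's method with unit steps solves a nonsingular linear system of order $r$ within $2r$ steps. Here $r=3$.

(b) By Lemma 2.3, the eigenvalues of $\Phi'(X_*)$ are $0$, $\lambda$ and $1/\lambda$, where $\lambda=(7+3\sqrt5)/2$. By Lemma 2.4, the curve $U\mapsto\Phi(U,-1/\gamma)$ passes through $X_*$ at $U=52/25$. We claim that its tangent there has a nonzero component along the eigenvector for $\lambda$.

Along the curve, (2.4) gives $1/\zeta=(\gamma+U\beta\operatorname{Im}\rho)/((1+\gamma)\rho)$. Since $\rho$ is not real, $\arg(1-1/\zeta)$ has a nonzero derivative in $U$. The same is then true of $\arg\chi'$, so the tangent is nonzero.

Every image under $\Phi$ lies on the surface $\beta U'\operatorname{Im}\chi'=1$. The tangent plane to this surface at $X_*$ therefore contains the range of $\Phi'(X_*)$, and so is spanned by the eigenvectors for $\lambda$ and $1/\lambda$. It also contains the tangent to the curve.

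Finally, $g$ and $\rho$ lie in $\mathbb Q(i\sqrt3)$. In the coordinates $(U,\operatorname{Re}\chi,\sqrt3\operatorname{Im}\chi)$, both $\Phi'(X_*)$ and the tangent are thus rational. The tangent cannot then be an eigenvector for the irrational number $1/\lambda$. This proves the claim.

We finish by a shooting argument of Ważewski's type. Take linear coordinates $(z,y)\in\mathbb R\times\mathbb R^2$ centred at $X_*$ that diagonalize $\Phi'(X_*)$, with $z$ belonging to $\lambda$. Scale them so that the tangent satisfies $|y|\le|z|/4$. For small $r$, the point $\Phi(X^\circ(\xi))$ runs from $z=-2r$ to $z=2r$, with $|y|\le2r/3$, as $\xi$ traverses an interval of length $O(r)$ about $\xi_*$.

Let $Q=\{|z|\le r,\ |y|\le r\}$, and choose first $r$ and then $\epsilon$ small. By (2.10), if $2\le k\le N$ and $X_2,\dots,X_k\in Q$, then

$$|z_{k+1}-\lambda z_k|=O(r^2+\epsilon)\le r,\qquad|y_{k+1}|\le r/\lambda+O(r^2+\epsilon)\le r.$$

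We may assume $N\ge1$. The point $X_2=\Phi(X^\circ(\xi))+O(\epsilon)$ depends continuously on $\xi$. So for $k=2$ there is a closed interval of values of $\xi$ on which $X_2,\dots,X_k\in Q$ and $z_k$ takes both values $\pm r$.

Suppose there is such an interval for some $k\le N$. On it $z_{k+1}$ is continuous and takes values above $r$ and below $-r$. A subinterval therefore has the same property for $k+1$. Hence some $\xi$ gives $X_k\in Q$ for $2\le k\le N$. By Lemma 2.5, the successive error ratios are within $O(r+\epsilon)$ of $\frac23,\frac83,2,2,\dots$. ∎

In Theorem 2.6 the amplitude has to be tuned because $X_*$ is a saddle. In the other two examples, a small error in the leading coefficient makes the fixed point attracting.

**THEOREM 2.7.** *In Example II or III take $\xi=\xi_*$. Fix $\delta$ sufficiently close to zero, positive in Example II and negative in Example III, and then fix a sufficiently small $\epsilon>0$. The following statements hold for every admissible problem and every $n\ge2\pi/\epsilon$.*

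(a) *Broyden's method is well defined, and $\|e_k\|\le\big(C(k^{-1/2}+|\delta|+\epsilon)\big)^k\|e_0\|$. Here $C$ depends only on the example, and $C(|\delta|+\epsilon)<\frac12$.*

(b) *Schubert's method and every $\Gamma$-update are defined for $k\le N$, with $N$ as in (2.9). In Example II they satisfy*

$$\|e_1\|\ge0.4\,\|e_0\|,\qquad\|e_{k+1}\|\ge1.4\,\|e_k\|\quad(1\le k\le N).$$

(c) *In Example III, where $\beta$ may be arbitrarily small, both $\|A^{-1}E_0\|_2$ and the contraction factor $\|B_0^{-1}E_0\|_2$ of the chord method are at most $1.1\beta$. However, Schubert's method and every $\Gamma$-update satisfy*

$$\|e_{k+1}\|\ge1.7\beta\,\|e_k\|\quad(2\le k\le N).$$

*Proof.* Let $A_*$ be the matrix of the unperturbed problem (2.3), and let $\Theta$ be the discretization of an admissible change in the coefficients. The product rule for differences gives

$$\|\Theta^Tu\|=O(\epsilon^3)(\|u\|+\|\Delta u\|)=O(\epsilon)\|A_*^Tu\|.$$

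Thus $\|A_*^{-1}\Theta\|_2=O(\epsilon)$, and admissible changes alter $A^{-1}E_0$ by $O(\epsilon)$ in the spectral norm. Hence $\|A^{-1}E_0-K_1\|_2=O(|\delta|+\epsilon)$. The first bound in (2.14) is $33/37$ in Example II and is less than $\beta$ in Example III. Theorem 2.1 now gives (a).

The matrix $B_0^{-1}E_0=(I+A^{-1}E_0)^{-1}A^{-1}E_0$ is likewise altered by $O(\epsilon)$. In Example III we have $0<\gamma<\beta$ and $|\rho_l|\le\beta+O(|\delta|)$, so both norms in (c) are at most $\beta+O(|\delta|+\epsilon)$.

It remains to prove the lower bounds. For $\delta=0$, the nonzero roots of (2.5) have product $1$ and sum $(q+1)^2-2$. In both examples this sum lies in $(-2,2)$ and differs from $-1$. The eigenvalues at $X_*$ are therefore $0,\lambda,\bar\lambda$, where $\lambda$ is not real, $|\lambda|=1$ and $\lambda^3\ne1$.

By the implicit function theorem, $\Phi$ has a regular fixed point $X_\delta=X_*+O(|\delta|)$ for small $\delta$. At this point $|\zeta|=1$, so Lemma 2.3 applies, with

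$$\kappa=\delta/(\beta\sin\alpha)+O(\delta^2)$$

and with $q$ changed by $O(|\delta|)$. Dividing (2.5) by $z^2$, we see that $\lambda$ continues as a simple root of

$$z+z^{-1}+2-(q+1)^2=\kappa\,(q-z^{-1})(z-z^{-1}).$$

At $\kappa=0$ we have $|\lambda|=1$ for all nearby $q$, and

$$\frac{\partial\log|\lambda|}{\partial\kappa}=q-\operatorname{Re}\lambda=\frac{1-q^2}2.$$

With our choice of the sign of $\delta$, it follows that $|\lambda|\le1-c_1|\delta|$ for some $c_1>0$. The third eigenvalue $\lambda_0$ is $O(|\delta|)$.

Take eigencoordinates $(z,y)\in\mathbb C\times\mathbb R$ centred at $X_\delta$. For $\delta=0$, the number $\lambda$ differs from each product of two eigenvalues, namely from $\lambda^2$, $1$, $\bar\lambda^2$ and $0$. As in Poincaré's normal form, we can therefore remove the quadratic terms from the equation for $z'$ by adding to $z$ a quadratic polynomial in $z,\bar z,y$. Its coefficients remain bounded as $\delta\to0$. In the new coordinates, on $Q=\{|z|\le r,\ |y|\le r\}$,

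$$z'=\lambda z+O(r^3),\qquad y'=\lambda_0y+O(r^2).$$

Take $r=|\delta|^{3/4}$. For small $|\delta|$ we get $|z'|\le r\big(1-c_1|\delta|+O(|\delta|^{3/2})\big)<r$ and $|y'|<r$. Thus $\Phi$ maps the compact set $Q$ into its interior. By Lemma 2.4, the point $\Phi(X^\circ(\xi_*))=X_*+O(|\delta|)$ also lies in the interior of $Q$.

Now fix $\delta$ and take $\epsilon$ small. Lemma 2.5 shows by induction that $X_k\in Q$ for $2\le k\le N$. For these $k$ the error ratio is $|q|+O(r+\epsilon)$. In Example II, $|q|=22/15$, and the first two ratios are $33/70$ and $55/18$ up to $O(|\delta|+\epsilon)$. In Example III, $q/\beta=-\tan\alpha>\sqrt3$. This proves (b) and (c). ∎

In particular, on the open set of problems in Example II, no sparse secant update with $\Gamma=o(n)$ and unit steps can reduce the error below $0.4$ times its initial value in a number of iterations independent of the mesh.

---

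1. C. G. BROYDEN, "A class of methods for solving nonlinear simultaneous equations," *Math. Comp.*, v. 19, 1965, pp. 577–593.

2. C. G. BROYDEN, "The convergence of single-rank quasi-Newton methods," *Math. Comp.*, v. 24, 1970, pp. 365–382.

3. C. G. BROYDEN, "The convergence of an algorithm for solving sparse nonlinear systems," *Math. Comp.*, v. 25, 1971, pp. 285–294.

4. D. M. GAY, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 623–630.

5. A. GRIEWANK, "The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces," *SIAM J. Numer. Anal.*, v. 24, 1987, pp. 684–705.

6. W. E. HART & S. O. W. SOUL, "Quasi-Newton methods for discretized non-linear boundary problems," *J. Inst. Math. Appl.*, v. 11, 1973, pp. 351–359.

7. C. T. KELLEY & E. W. SACHS, "A quasi-Newton method for elliptic boundary value problems," *SIAM J. Numer. Anal.*, v. 24, 1987, pp. 516–531.

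8. C. T. KELLEY & E. W. SACHS, "Mesh independence of Newton-like methods for infinite dimensional problems," *J. Integral Equations Appl.*, v. 3, 1991, pp. 549–573.

9. B. LAM, "On the convergence of a quasi-Newton method for sparse nonlinear systems," *Math. Comp.*, v. 32, 1978, pp. 447–451.

10. D. LIN, H. YE & Z. ZHANG, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.

11. E. MARWIL, "Convergence results for Schubert's method for solving sparse nonlinear equations," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 588–604.

12. L. K. SCHUBERT, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian," *Math. Comp.*, v. 24, 1970, pp. 27–30.
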